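# Rounds of adaptivity in the active learning of tree tensor networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active learning algorithms for tree tensor networks choose their samples level by level, so their evaluations cannot all be run in parallel. We determine how much of this adaptivity is necessary. We consider functions of $d$ variables with ranks at most $r$ whose principal subspaces can be estimated from random columns. For every binary dimension tree and every number $R$ of rounds, we prove that the minimal number of evaluations lies between $(\lfloor r/2\rfloor-1)^{w+1}$ and $r^{w+1}$, up to factors polynomial in $d$ and $\log r$. Here $w$ is the smallest arity of a coarsening of the tree of depth at most $R+1$. The lower bound holds for all randomized algorithms, already at constant relative error. For tensor trains the exponent is $2+\lceil (d-2)/R\rceil$. For incoherent tensor trains of large order, we also show that the optimal error with $n$ evaluations is $n^{-R/2+o(1)}$, so that each round adds one half to the order of convergence.

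**Keywords:** tree-based tensor formats, active learning, weighted least-squares, rounds of adaptivity, lower bounds

## 1 Introduction

Surrogate models of high-dimensional functions are often built from runs of an expensive simulation code. Runs at points known in advance can be executed simultaneously, whereas a run that depends on earlier results has to wait for them. A learning algorithm therefore has two costs: its number of evaluations, and the number of successive batches, or *rounds*, in which it requests them.

Given a binary dimension tree $T$ over $d$ variables, a tree tensor network with ranks and feature dimensions at most $r$ has $O(dr^3)$ parameters. Several algorithms construct such networks from a comparable number of evaluations. Cross approximation [13] selects rows and columns of the unfoldings adaptively, and the error bounds of [14] involve the quality of both selections. Nouy [12] and Haberstich, Nouy and Perrin [8] treat rows and columns differently. At a node $\alpha$, they draw the columns $x_{\alpha^c}$ from the reference measure and assume that this suffices to estimate the principal subspace. They choose the rows $x_\alpha$ according to the subspaces learned below $\alpha$. These algorithms need one round for each level of the tree, hence about $d$ rounds for a tensor train.

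We ask whether this sequential choice is necessary. *If random columns are known to be sufficient, how many evaluations are needed when only $R$ rounds are allowed?*

We are not aware of earlier work on this question, but related ones have been studied. Krishnamurthy and Singh [10] show that adaptivity helps in the completion of matrices that are incoherent on one side only. Balcázar, Díaz, Gavaldà and Watanabe [2] show that exactly learning an automaton with $s$ states, from membership and equivalence queries and with polynomially many processors, takes parallel time $\Theta(s/\log s)$. Goldar et al. [6] use a family of quantum states with hidden prefixes to separate adaptive from non-adaptive tomography exponentially. For convex classes and linear information, adaptivity and randomization improve the order of convergence by at most $3/2$ [9].

In this work we answer the question for every binary tree and every $R$. The exponent of $r$ in the minimal number of evaluations is exactly that of the storage complexity of the best coarsening of $T$ of depth at most $R+1$ (Theorem 3.4). The upper bound is attained by a version of the algorithm of [8], run on this coarsening, with a new step at the root that saves one round. Thus no algorithm improves on the exponent obtained by merging nodes. In particular, non-adaptive learning of a tensor train has exponent $d$, like the evaluation of a full grid.

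The main difficulty is the lower bound. Like [2, 6], it hides information that can only be discovered step by step, an idea familiar from pointer chasing [11]. Here the information must be hidden in a low-rank function for which random columns are stable at *every* node. To obtain the exact exponent, we must also allow the algorithm to discover part of it early.

Our second result concerns incoherent tensor trains, for which one round already gives some accuracy. We give an algorithm with error of order $n^{-R/2}$ and prove that this order is optimal (Theorem 4.1).

The paper is organized as follows. Section 2 introduces the function classes and the coarsenings of a tree. Section 3 presents the algorithm, the lower bound and the resulting complexity. Section 4 treats the order of convergence. The proofs are in the Appendix.

## 2 Sampling of multivariate functions in rounds

Let $d\ge3$ and $D=\{1,\dots,d\}$. Let $\mu=\mu_1\otimes\dots\otimes\mu_d$ be a product probability measure on $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$. For $\alpha\subset D$ we use the notations $x_\alpha$, $\mathcal X_\alpha$, $\mu_\alpha$ and $\alpha^c=D\setminus\alpha$. All $L^2$ norms are written $\|\cdot\|$. An operator on functions of some of the variables acts on functions of $x$ with the other variables frozen. The orthogonal projection onto $U$ is $P_U$, and $C$ denotes absolute constants.

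### 2.1 Dimension trees and ranks

Let $T$ be a binary dimension partition tree, with root $D$ and leaves $\mathcal L(T)=\{\{1\},\dots,\{d\}\}$. The set of sons of $\alpha$ is $S(\alpha)$, and the sibling of $\alpha\neq D$ is $\alpha'$. The level of a node is its distance to the root, and the depth is the largest level. The *linear tree*, associated with tensor trains, has interior nodes $\{1,\dots,p\}$, $2\le p\le d$.

For a function $v$, let $W_\alpha(v)\subset L^2_{\mu_{\alpha^c}}$ be the span of its rows $v(x_\alpha,\cdot)$. Its dimension is $\operatorname{rank}_\alpha(v)$. Functions of finite rank are understood to be given everywhere by a minimal finite sum of products.

### 2.2 Stability of random columns

For a finite sample $Y$ in $\mathcal X_{\alpha^c}$, let $\|f\|_Y$ be the $L^2$ norm in which $\mu_{\alpha^c}$ is replaced by the empirical probability measure of $Y$.

**Definition 2.1.** For an integer $N$ and $\Lambda\ge1$, the class $\mathcal F_r^T(N,\Lambda)$ consists of the functions $v\in L^2_\mu$ with the following property. For every $\alpha\in T\setminus\{D\}$, we have $\operatorname{rank}_\alpha(v)\le r$, and a sample $Y$ of $N$ independent points from $\mu_{\alpha^c}$ satisfies, with probability at least $1/2$,
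$$\|f\|^2\le\Lambda\|f\|_Y^2\quad\text{for all } f\in W_\alpha(v).\tag{1}$$

This condition plays the role of the hypothesis on empirical principal subspaces in [8]. It differs from that hypothesis in that it concerns $v$ alone, and not a random projection of $v$.

A stronger condition is the usual incoherence. We say that $v$ has *coherence at most $K$* if
$$\|f\|_\infty^2\le K\|f\|^2\quad\text{for all }\alpha\in T\setminus\{D\}\text{ and } f\in W_\alpha(v).\tag{2}$$
By the matrix Chernoff inequality recalled in the Appendix, such a function with ranks at most $r$ belongs to $\mathcal F_r^T(N,2)$ for $N\ge8K\log(2r)$.

### 2.3 Rounds and coarsenings

An *algorithm with $R$ rounds and $n$ evaluations* evaluates $u$ on $R$ successive batches, containing at most $n$ points in total, and returns a function $u^\star$. Each batch may depend on internal randomness and on the values obtained in earlier batches. There is no restriction on computation or on the form of $u^\star$.

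A *coarsening* of $T$ is a dimension tree $T'\subset T$ that contains $D$, $S(D)$ and $\mathcal L(T)$. Its arity is the largest number of sons of a node. For $R\ge1$ we set
$$w_R(T)=\min\{\operatorname{arity}(T'):\ T'\text{ is a coarsening of }T,\ \operatorname{depth}(T')\le R+1\}.$$
This number can be computed greedily. Let $A_0^w=\mathcal L(T)$, and let $A_t^w$ be the set of nodes of $T\setminus\{D\}$ that are disjoint unions of at most $w$ nodes of $A_{t-1}^w$.

**Lemma 2.2.** *The sets $A_t^w$ increase with $t$ and contain the descendants of their elements. The number $w_R(T)$ is the smallest $w\ge1$ such that $S(D)\subset A_R^w$.*

## 3 Learning tree tensor networks in $R$ rounds

In this section $1\le R\le d$. The feature spaces $V_\nu\subset L^2_{\mu_\nu}$ have dimension at most $r$, and $V=\bigotimes_\nu V_\nu$.

### 3.1 Description of the algorithm

Let $w=w_R(T)$ and let $T'$ be a coarsening that attains it. Set
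$$M=\big\lceil 8r^w\max\{R,\log(40dr^w)\}\big\rceil,\qquad \kappa=\lceil\log_2(40d)\rceil,\qquad\Lambda_1=\kappa\Lambda .$$

We use the optimal weighted least-squares projection of [4]. Given a space $V_\alpha$ with orthonormal basis $\varphi_1,\dots,\varphi_{m_\alpha}$, draw $M$ independent points with density $\rho_\alpha=m_\alpha^{-1}\sum_j\varphi_j^2$ with respect to $\mu_\alpha$. Then $Q_\alpha f$ is the least-squares fit of $f$ in $V_\alpha$ at these points, with weights $1/\rho_\alpha$.

We call a node of $T'$ *active* if it is a son of $D$, or an interior node other than $D$. There are at most $d$ active nodes.

**Algorithm 1.**

1. Set $U_{\{\nu\}}=V_{\{\nu\}}=V_\nu$ for each leaf. For each active node $\alpha$, draw a sample $Y_\alpha$ of $\kappa N$ independent points from $\mu_{\alpha^c}$.
2. In round $t=1,\dots,R$, treat every active node $\alpha$ of level $R+1-t$ in $T'$.
   - If $\alpha$ is not a leaf, set $V_\alpha=\bigotimes_\beta U_\beta$, where $\beta$ runs over its sons in $T'$.
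   - Compute $Q_\alpha u(\cdot,y)$ for $y\in Y_\alpha$.
   - Let $U_\alpha\subset V_\alpha$ be a principal subspace of these functions, of dimension $\min(r,m_\alpha)$.
3. Write $S(D)=\{\omega_1,\omega_2\}$, $Y_i=Y_{\omega_i}$ and $Q_i=Q_{\omega_i}$. Among the linear maps $H:(\mathbb R^{Y_1},\|\cdot\|_{Y_1})\to V_{\omega_2}$ of norm at most $\sqrt{\Lambda_1}$, choose one that minimizes $\|Hu-Q_2u\|_{Y_2}$. Return $u^\star=HQ_1u$.

Step 3 is a finite-dimensional convex problem. Its only new data are the values of $u$ on $Y_2\times Y_1$, which can be requested in the first round.

### 3.2 Error analysis

**Theorem 3.1.** *Algorithm 1 uses $R$ rounds and at most $dM\kappa N+(\kappa N)^2$ evaluations. For all $u\in L^2_\mu$ and $v\in\mathcal F_r^T(N,\Lambda)$, with probability at least $2/3$,*
$$\|u-u^\star\|^2\le C\Lambda_1\Big(d\Lambda_1\|u-v\|^2+\sum_{\nu=1}^d\|v-P_{V_\nu}v\|^2\Big).\tag{3}$$
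*In particular, a function of $\mathcal F_r^T(N,\Lambda)\cap V$ is recovered exactly with probability at least $2/3$.*

If an output with ranks at most $r$ on $T$ is wanted, one can truncate $u^\star$ by the hierarchical SVD [7]. This needs no evaluation and multiplies the bound on the error by $O(\sqrt d)$.

### 3.3 A lower bound for all algorithms

We construct a random function containing $k$ hidden *threads*, each of which assigns a value to every variable below a node $\omega$. Each node below $\omega$ carries a term that reveals how the pieces of the threads are matched at that node. An algorithm can read these terms level by level, but to skip levels it has to guess.

Let $k\ge2$, and equip $\mathcal X_\nu=\mathbb Z_k\times\{0,1\}\times\{\pm1\}^2$ with the uniform measure. We write $x_\nu=(a_\nu,b_\nu,\zeta_\nu,\tau_\nu)$. For non-empty $\alpha\subset D$ and $i\in\mathbb Z_k$, set
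$$s_\alpha=\sum_{\nu\in\alpha}a_\nu,\qquad\zeta_\alpha=\prod_{\nu\in\alpha}\zeta_\nu,\qquad h_{\alpha,i}=\sqrt k\,\zeta_\alpha\mathbf 1[s_\alpha=i].$$

Fix an interior node $\omega\ne D$, and two variables $\nu_1,\nu_2$, one in each son of $D$. Fix also weights $c_\alpha>0$ for the nodes $\alpha\subseteq\omega$, and a function $\chi$ on $\{0,1\}$ with mean square $1$.

Draw independent uniform permutations $\pi_\nu$ ($\nu\in\omega$) and $\sigma_\alpha$ ($\alpha\subseteq\omega$) of $\mathbb Z_k$, and independent uniform signs $\xi_j$ ($j\in\mathbb Z_k$). Put $\xi_{\omega,j}=\xi_j$, and $\xi_{\alpha,j}=1$ for $\alpha\ne\omega$. Define
$$g_{\alpha,j}=\prod_{\nu\in\alpha}\sqrt k\,\chi(b_\nu)\mathbf 1[a_\nu=\pi_\nu(j)],\qquad B_\alpha=\sum_{j\in\mathbb Z_k}\xi_{\alpha,j}\,g_{\alpha,j}\,h_{\alpha',\sigma_\alpha(j)},$$
$$u=k\,\zeta_D\mathbf 1[s_D=0]+\tau_{\nu_1}+\tau_{\nu_2}+\sum_{\alpha\in T,\ \alpha\subseteq\omega}c_\alpha B_\alpha .\tag{4}$$
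The first three terms are deterministic and serve to make random columns stable.

**Lemma 3.2.** *Let $r\ge2k+2$ and $\delta=(128dk)^{-1/2}$. Every function (4) has ranks at most $r$ on $T$. It belongs to $\bigotimes_\nu V_\nu$, for spaces $V_\nu$ of dimension at most $r$ that do not depend on the random choices. Moreover:*

*(i) if $\chi(b)=\sqrt2\,b$, $c_\omega=1$ and $c_\alpha=\delta$ for $\alpha\ne\omega$, then $\|u\|^2\le2k+3$ and*
$$u\in\mathcal F_r^T\big(\lceil24r\log(4r)\rceil,\,520dr^2\big);$$

*(ii) if $\chi=1$ and $c_\alpha=\delta k^{-\#\alpha/2}$, then $\|u\|^2\le k+3$ and $u$ has coherence at most $4kd^2$.*

**Lemma 3.3.** *Let $w\ge2$ and assume that $\omega\notin A_R^{w-1}$. Apply an algorithm with $R$ rounds and $n\le k^{w+1}/(40d^2)$ evaluations to the random function (4). Then*
$$\mathbb P\big(\|u-u^\star\|^2\ge c_\omega^2k/3\big)\ge3/8 .$$

### 3.4 Complexity analysis

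Let $\mathcal F$ be the class in Lemma 3.2(i). We define $n_R(T,r)$ as the smallest $n$ with the following property. For all product measures and all feature spaces of dimension at most $r$, some algorithm with $R$ rounds and $n$ evaluations achieves $\|u-u^\star\|\le\|u\|/4$ with probability at least $2/3$, for every $u\in\mathcal F\cap V$.

**Theorem 3.4.** *For every binary tree $T$, every $1\le R\le d$ and every $r\ge6$, with $w=w_R(T)$,*
$$\frac{(\lfloor r/2\rfloor-1)^{w+1}}{40d^2}\ \le\ n_R(T,r)\ \le\ C\,d^2\log(d)\,r^{w+1}\log^2(r).$$
*In particular, $\log n_R(T,r)/\log r\to w_R(T)+1$ as $r\to\infty$.*

For the linear tree, $\{1,\dots,p\}\in A_t^w$ exactly when $p\le1+t(w-1)$ and $p<d$. For the perfect binary tree with $d=2^L$, the set $A_t^w$ consists of the non-root nodes of height at most $t\lfloor\log_2w\rfloor$. Lemma 2.2 gives the following exponents.

| Rounds | Linear tree | Perfect binary tree |
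|---|---|---|
| any $R$ | $2+\lceil(d-2)/R\rceil$ | $1+2^{\lceil(L-1)/R\rceil}$ |
| $R=1$ | $d$ | $1+d/2$ |
| $R=\operatorname{depth}(T)-2\ge1$ | $4$ | $5$ |
| $R\ge\operatorname{depth}(T)-1$ | $3$ | $3$ |

*Table 1. The exponent $w_R(T)+1$ of the rank in the minimal number of evaluations.*

For both trees, reaching the exponent $3$ of the storage complexity requires $\operatorname{depth}(T)-1$ rounds. For fixed $r\ge6$, a number of evaluations polynomial in $d$ is attainable with $\Theta(d/\log d)$ rounds on the linear tree and $\Theta(\log d/\log\log d)$ rounds on the perfect binary tree. These orders cannot be lowered. The first is the analogue of the bound of [2].

**Remark 3.5.** By Lemma 3.2(ii), the same lower bound holds for exact recovery under the stronger assumption (2), with $K=2rd^2$.

**Remark 3.6.** The functions (4) form a finite family and can be viewed as step functions on $[0,1]^d$. Their discretization error in (3) tends to zero for polynomial features of increasing degree. The lower bound therefore also applies to any algorithm that guarantees (3) on $\mathcal F$ with polynomial features of sufficiently high degree.

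## 4 Order of convergence for incoherent tensor trains

The functions of Lemma 3.2(i) take very large values on small sets. Under condition (2) this cannot happen, and too few rounds limit the order of convergence instead.

Let $T$ be the linear tree, and equip $\mathcal X_\nu=\{1,\dots,m\}$ with the uniform measure. Let $\mathcal G(r,m,K)$ be the class of tensors with ranks at most $r$ and coherence at most $K$. Let $\varepsilon_R(n)$ be the infimum of the relative errors that can be guaranteed on this class, with probability at least $2/3$, using $R$ rounds and $n$ evaluations.

The next algorithm extends the current rows by one symbol, as in the learning of automata [1, 3], and then by random strings of all lengths. Its output is an oversampled tensor-train cross [13]. Let $q\ge1$ be an integer and $z=\lceil12d^2K\log(24dr)\rceil$.

**Algorithm 2.**

1. For $1\le p<d$, draw a sample $Y_p$ of $z$ independent points in $\mathcal X_{\{p+1,\dots,d\}}$ and set $I_p=\emptyset$. Let $I_0$ and $Y_d$ each consist of the empty tuple.
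2. In each of the $R$ rounds, draw $X^1,\dots,X^q$ independently from $\mu$. For all $1\le p<d$, form
$$J_p=I_p\cup\{(x,a,X^l_{j+1},\dots,X^l_p):\ 1\le j\le p,\ x\in I_{j-1},\ a\in\mathcal X_j,\ 1\le l\le q\}.$$
Evaluate $u$ on $J_p\times Y_p$ and on $J_p\times\mathcal X_{p+1}\times Y_{p+1}$. Then replace each $I_p$ by a subset of $J_p$ that indexes a basis of the rows of the matrix $u(J_p,Y_p)$.
3. Let $\Pi_p$ be the least-squares projection, for $\|\cdot\|_{Y_p}$, onto $Z_p=\operatorname{span}\{u(x,\cdot):x\in I_p\}$. Return $u^\star=\Pi_{d-1}\cdots\Pi_1u$.

The output is a tensor train with ranks at most $r$. Its $p$-th core, for $p<d$, consists of the coefficients of $\Pi_pu(x,a,\cdot)$, where $x\in I_{p-1}$ and $a\in\mathcal X_p$, in the basis indexed by $I_p$. Its last core is $u(I_{d-1},\mathcal X_d)$. All these quantities are computable from the last round.

**Theorem 4.1.** *There is a number $A$, bounded by a polynomial in $d,r,m,K,R$, such that Algorithm 2 gives*
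$$\varepsilon_R(n)\le(A/n)^{R/2}\qquad(n\ge1).$$
*Conversely, for $r=6$, $m=16$, $K=8d^2$, and whenever $d\ge R\log_2(10d^2n)+3$,*
$$\varepsilon_R(n)\ge\frac1{90\sqrt d}\,(10d^2n)^{-R/2}.$$

For these parameters and fixed $R$, it follows that $\varepsilon_R(n)=n^{-R/2+o(1)}$ when $n,d\to\infty$ with $\log d=o(\log n)$ and $\log n=o(d)$. In this regime the gain of adaptivity in the order of convergence is arbitrarily large, in contrast with the convex setting of [9].

## 5 Conclusions

When only the columns can be sampled at random, the level-by-level strategy of [8, 12] cannot be avoided. Rounds can be saved by merging nodes of the tree, and the exponent of the rank obtained in this way is optimal among all algorithms. For incoherent tensor trains, each round contributes one half to the order of convergence.

Two limitations remain. The bounds of Theorem 3.4 differ by a factor $2^{O(w)}$, in addition to polynomial factors in $d$ and $\log r$. Theorem 4.1 concerns linear trees and exact ranks, and its polynomial $A$ has not been optimized.

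## Appendix: Proofs

We use the matrix Chernoff inequality [15]. Let $G$ be a sum of independent positive semidefinite $s\times s$ matrices of norm at most $L$, and let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues of $\mathbb EG$. For $0\le t\le1$,
$$\mathbb P\big(\lambda_{\min}(G)\le(1-t)\lambda_-\big)\le s\,e^{-t^2\lambda_-/(2L)},\qquad\mathbb P\big(\lambda_{\max}(G)\ge(1+t)\lambda_+\big)\le s\,e^{-t^2\lambda_+/(3L)}.\tag{5}$$

### A.1 Proof of Lemma 2.2

A union may consist of one node, so the sets increase with $t$. Let $\alpha$ be a union of at most $w$ nodes of $A^w_{t-1}$, and let $\beta$ be a descendant of $\alpha$. Either $\beta$ is contained in one of these nodes, and belongs to $A^w_{t-1}$ by induction, or it is a union of some of them. In both cases $\beta\in A_t^w$.

Again by induction, $\alpha\in A_t^w$ exactly when some dimension tree over $\alpha$, made of nodes of $T$, has depth at most $t$ and arity at most $w$. We apply this to the two sons of $D$. One of them is not a leaf, so $w=1$ never suffices. ∎

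### A.2 Proof of Theorem 3.1

Each active node uses $M\kappa N$ evaluations, and step 3 uses $(\kappa N)^2$. Write $\eta=u-v$, $P_\alpha=P_{V_\alpha}$ and $\mathcal E(U)=\|v-P_Uv\|^2$.

**Projections.** We follow [4]. By (5) with $L=m_\alpha/M$ and $m_\alpha\le r^w$, the empirical Gram matrix at $\alpha$ has an eigenvalue below $1/2$ with probability at most $1/(40d)$. For the analysis, we replace $Q_\alpha$ by $P_\alpha$ when this happens. This changes the run with probability at most $1/40$.

For $f\perp V_\alpha$, the weighted empirical inner products of $f$ with the $\varphi_j$ are centered, and their variances sum to at most $m_\alpha\|f\|^2/M$. Hence $\mathbb E\|Q_\alpha f\|^2\le4m_\alpha\|f\|^2/M$. For general $f$, taking the expectation over the row points of $\alpha$, we get
$$\mathbb E\|(Q_\alpha-P_\alpha)f\|^2\le\frac1{2R}\|f-P_\alpha f\|^2,\qquad\mathbb E\|Q_\alpha f\|^2\le2\|f\|^2.\tag{6}$$
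Applied column by column, (6) holds for functions of all the variables, in both $\|\cdot\|$ and $\|\cdot\|_{Y_\alpha}$.

**Principal subspaces.** The sample $Y_\alpha$ consists of $\kappa$ independent groups of $N$ points. It therefore satisfies (1) with constant $\Lambda_1$, except with probability $1/(40d)$. Let $\Omega$ be the event that this holds at all active nodes of level at least $2$, and let $\Omega'$ be the corresponding event at $\omega_1$ and $\omega_2$. Write $\mathbb E_\Omega=\mathbb E[\mathbf 1_\Omega\,\cdot\,]$.

Let $\alpha$ be active of level at least $2$. The function $Q_\alpha v$ has $\alpha$-rank at most $r$, so the optimality of $U_\alpha$ gives $\|(I-P_{U_\alpha})Q_\alpha u\|_{Y_\alpha}\le\|Q_\alpha\eta\|_{Y_\alpha}$. The rows of $(I-P_{U_\alpha})Q_\alpha v$ lie in $W_\alpha(v)$. Thus, on $\Omega$,
$$\|(I-P_{U_\alpha})Q_\alpha v\|\le\sqrt{\Lambda_1}\,\|(I-P_{U_\alpha})Q_\alpha v\|_{Y_\alpha}\le2\sqrt{\Lambda_1}\,\|Q_\alpha\eta\|_{Y_\alpha}.$$
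It follows that
$$\mathcal E(U_\alpha)=\mathcal E(V_\alpha)+\|(I-P_{U_\alpha})P_\alpha v\|^2\le\mathcal E(V_\alpha)+2\|(Q_\alpha-P_\alpha)v\|^2+8\Lambda_1\|Q_\alpha\eta\|_{Y_\alpha}^2 .$$
By (6),
$$\mathbb E_\Omega\mathcal E(U_\alpha)\le(1+1/R)\,\mathbb E_\Omega\mathcal E(V_\alpha)+16\Lambda_1\|\eta\|^2 .$$

The projections associated with the sons $\beta$ of a node commute, so $\mathcal E(V_\alpha)\le\sum_\beta\mathcal E(U_\beta)$. Since $(1+1/R)^R\le3$, induction gives
$$\mathbb E_\Omega\mathcal E(V_{\omega_i})\le3\Delta,\qquad\Delta=\sum_\nu\mathcal E(V_\nu)+16d\Lambda_1\|\eta\|^2 .$$
The sample $Y_i$ is independent of $(\Omega,Q_i)$. Using (6) once more,
$$\mathbb E_\Omega\|Q_iu-v\|_{Y_i}^2=\mathbb E_\Omega\|Q_iu-v\|^2\le3\,\mathbb E_\Omega\mathcal E(V_{\omega_i})+4\|\eta\|^2\le10\Delta.\tag{7}$$

**The root.** Assume that $\Omega'$ holds. Let $H_0$ be the least-squares fit in $W_{\omega_1}(v)$ from values on $Y_1$. Then $\|H_0\|\le\sqrt{\Lambda_1}$ and $H_0v=v$. The map $P_{\omega_2}H_0$ is admissible in step 3, and $P_{\omega_2}Q_2=Q_2$. Hence
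$$\|Hu-Q_2u\|_{Y_2}\le\|H_0u-Q_2u\|_{Y_2}\le\theta,\qquad\theta=\sqrt{\Lambda_1}\|\eta\|_{Y_2\times Y_1}+\|v-Q_2u\|_{Y_2}.$$
This implies $\|Hv-v\|_{Y_2}\le2\theta$. As a function of $x_{\omega_1}$, $Hv-v$ belongs to $W_{\omega_2}(v)$, so $\|Hv-v\|\le2\sqrt{\Lambda_1}\,\theta$. Therefore
$$\|u^\star-v\|\le\sqrt{\Lambda_1}\,\big(\|Q_1u-v\|_{Y_1}+2\theta\big).$$

By (7), $\mathbb E[\mathbf 1_{\Omega\cap\Omega'}\|u-u^\star\|^2]\le C\Lambda_1\Delta$. Markov's inequality gives (3), with total failure probability at most $1/40+1/40+1/4<1/3$. ∎

### A.3 Proof of Lemma 3.2

The families $(h_{\alpha,i})_i$ and $(g_{\alpha,j})_j$ are orthonormal. The $g_{\alpha,j}$ have disjoint supports, and $\sum_ih_{\alpha,i}^2=k$.

Let $F$ be the first term of (4). The functions $F$, $B_\alpha$ and $\tau_{\nu_1}+\tau_{\nu_2}$ depend on $\zeta$ through the distinct characters $\zeta_D$, $\zeta_{\alpha'}$ and $1$. They are therefore orthogonal, and
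$$\|u\|^2=k+2+k\sum_\alpha c_\alpha^2 .$$
There are fewer than $2d$ nodes and $2dk\delta^2=1/64$, which gives both bounds on $\|u\|^2$. For $V_\nu$ we take the span of $1$, $\tau_\nu$, the $h_{\{\nu\},i}$ and the $\chi(b_\nu)\mathbf 1[a_\nu=i]$.

**A spanning family.** Fix $\beta\in T\setminus\{D\}$. Then $F=\sum_ih_{\beta,i}h_{\beta^c,-i}$. Each node $\alpha\subseteq\omega$ is of exactly one of four types.

- (a) $\beta\subseteq\alpha$. Then $B_\alpha$ depends on $x_\beta$ linearly through the $g_{\beta,j}$.
- (b) $\beta\subseteq\alpha'$. Then $B_\alpha$ depends on $x_\beta$ linearly through the $h_{\beta,i}$.
- (c) $\beta\cap(\alpha\cup\alpha')=\emptyset$. Then $B_\alpha$ does not depend on $x_\beta$.
- (d) $\alpha\cup\alpha'\subseteq\beta$. Then $B_\alpha$ depends only on $x_\beta$.

Define functions of $x_{\beta^c}$ by
$$\sum_ih_{\beta,i}\psi_i=\sum_{\text{type (b)}}c_\alpha B_\alpha,\qquad\psi_*=\sum_{\text{type (c)}}c_\alpha B_\alpha,$$
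and, when $\beta\subseteq\omega$,
$$\psi'_j=\sum_{\beta\subsetneq\alpha\subseteq\omega}\frac{c_\alpha}{c_\beta}\,\xi_{\alpha,j}\,g_{\alpha\setminus\beta,j}\,h_{\alpha',\sigma_\alpha(j)} .$$
Let $\tau_*$ be the sum of the $\tau_{\nu_i}$ with $\nu_i\notin\beta$. It has one or two terms. Then $W_\beta(u)$ is contained in the span of
$$h_{\beta^c,-i}+\psi_i,\qquad\tau_*+\psi_*,\qquad1,\qquad h_{\beta',\sigma_\beta(j)}+\psi_j'\quad(\text{only if }\beta\subseteq\omega).\tag{8}$$
If $\beta=\omega$ is a son of $D$, then $\psi_i=\psi'_j=0$ and the last group repeats the first, so we omit it. In all cases $\operatorname{rank}_\beta(u)\le2k+2$.

Write the family (8) as a vector $\Phi+\Psi$, where $\Phi$ collects the first term of each function. The entries of $\Phi$ are orthogonal, have norm at least $1$, and do not depend on the $b_\nu$. Also $|\Phi|^2\le2k+5\le3r/2$ pointwise. Below, $f=\lambda\cdot(\Phi+\Psi)$ is an arbitrary element of the span.

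**Case (i).** Choose a variable $\nu\notin\beta$. Take it in $\beta'$ if $\beta\subsetneq\omega$, in $\omega$ if $\beta\cap\omega=\emptyset$, and arbitrarily otherwise. Let $E=\{b_\nu=0\}$. On $E$, all $\psi_j'$ vanish, and so does any contribution of $B_\omega$ to $\psi_i$ or $\psi_*$. Hence
$$\int_E|\Psi|^2\,d\mu\le2dk\delta^2=1/64 .$$

Let $Y$ have $N=\lceil24r\log(4r)\rceil$ points. By Markov's inequality, the empirical mean of $|\Psi|^2\mathbf 1_E$ is at most $1/16$ with probability at least $3/4$. By (5) with $\lambda_-\ge1/2$ and $L=3r/(2N)$, the empirical mean of $\Phi\Phi^T\mathbf 1_E$ dominates $I/4$, except with probability $re^{-N/(24r)}\le1/4$. With probability at least $1/2$, we thus have for all $\lambda$
$$\|f\|_Y\ge\|f\mathbf 1_E\|_Y\ge|\lambda|/2-|\lambda|/4=|\lambda|/4 .$$

The squared norms of the first three groups in (8) sum to at most $\|u\|^2+1\le2k+4$. Those of the last group sum to at most $k(d+\delta^{-2})$. The total is at most $130dk^2$. Consequently
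$$\|f\|^2\le130dk^2|\lambda|^2\le2080dk^2\|f\|_Y^2\le520dr^2\|f\|_Y^2 .$$

**Case (ii).** Now $|c_\alpha B_\alpha|\le\delta\sqrt k$, so $\sum_i\psi_i^2+\psi_*^2\le4d^2k\delta^2=d/32$ pointwise. At each point at most one $\psi_j'$ is nonzero, and it is bounded by $d\sqrt k$. Since $d\ge3$ and $k\ge2$,
$$\|f\|_\infty\le\Big(\sqrt{2k+5}+\sqrt{d^2k+d/32}\Big)|\lambda|\le\tfrac74d\sqrt k\,|\lambda| .$$

The $\psi'_j$ involve only characters $\zeta_{\alpha'}$ with $\alpha'$ non-empty and disjoint from $\beta'$. They are therefore orthogonal to all entries of $\Phi$. Moreover $\sum_i\|\psi_i\|^2+\|\psi_*\|^2\le1/64$. Projecting $f$ onto the span of the entries of $\Phi$ gives $\|f\|\ge\frac78|\lambda|$. Thus $\|f\|_\infty^2\le4kd^2\|f\|^2$. ∎

### A.4 Proof of Lemma 3.3

Write $A_t=A_t^{w-1}$. Since $\omega\notin A_1$, we have $w\le\#\omega\le d-1$. By conditioning on its internal randomness, we may assume that the algorithm is deterministic. We extend it to arbitrary sequences of answers, keeping the limits $n$ and $R$. Its queries are numbered in an order compatible with the rounds.

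A query $x$ *hits thread $j$ at $\alpha\subseteq\omega$* if
$$a_\nu=\pi_\nu(j)\ \text{ for all }\nu\in\alpha,\qquad s_{\alpha'}=\sigma_\alpha(j).$$
Otherwise the $j$-th term of $B_\alpha$ vanishes at $x$. A hit in round $t$ is *early* if $\alpha\notin A_t$. Every hit at $\omega$ is early.

The *data* of thread $j$ are $\xi_j$ and all the values $\pi_\nu(j)$ and $\sigma_\alpha(j)$. For $\alpha\ne\omega$, the function $B_\alpha$ is determined by the unordered set
$$L_\alpha=\big\{\big((\pi_\nu(j))_{\nu\in\alpha},\sigma_\alpha(j)\big):j\in\mathbb Z_k\big\}.$$

Let $\ell=\lceil k/(w+1)\rceil$. We first show that $\ell$ or more threads are hit early with probability at most $1/4$.

**Simulated runs.** A *pattern* is a list of $\ell$ triples $(q_i,\alpha_i,j_i)$, sorted by $(q_i,j_i)$. Here $q_i\le n$ is a query number, $\alpha_i\subseteq\omega$ is an interior node, and the threads $j_i$ are distinct. There are at most $\binom k\ell(nd)^\ell$ patterns.

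To a fixed pattern we associate a simulated run. Query number $q$, made in round $t$, is answered by (4) after deleting the $j$-th term of $B_\alpha$ whenever $\alpha\notin A_t$ and $j\notin\{j_i:q_i\le q\}$. Let $E_i$ be the event that, in this run, query $q_i$ exists and makes an early hit on thread $j_i$ at $\alpha_i$.

Suppose that the true run hits at least $\ell$ threads early. Sort these threads by the number of their first early query, breaking ties by $j$, and form the pattern of the first $\ell$. For a query $q<q_\ell$ of the true run, every term deleted by the simulation vanishes. By induction, the two runs have the same queries up to $q_\ell$. Hence $E_1\cap\dots\cap E_\ell$ holds for this pattern.

**Probability of a pattern.** Fix a pattern, an index $i$, and a round $t$ with $\alpha_i\notin A_t$. Let $\mathcal I$ be the $\sigma$-algebra generated by the data of threads $j_1,\dots,j_{i-1}$ and by the sets $L_\gamma$ with $\gamma\in A_{t-1}$, $\gamma\subseteq\omega$.

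This information determines the simulated answers to all queries that precede $q_i$ and belong to rounds before $t$. It therefore determines whether query $q_i$ is made in round $t$. When it is, $\mathcal I$ also determines this query and the events $E_1,\dots,E_{i-1}$.

Let $\beta_1,\dots,\beta_p$ be the maximal nodes of $A_{t-1}$ contained in $\alpha_i$. They partition $\alpha_i$, and $p\ge w$ because $\alpha_i\notin A_t$. By Lemma 2.2, each node of $A_{t-1}$ is contained in some $\beta_s$ or is disjoint from $\alpha_i$.

Take permutations $\varrho_0,\dots,\varrho_p$ of $\mathbb Z_k$ that fix $j_1,\dots,j_{i-1}$. Replace $\sigma_{\alpha_i}$ by $\sigma_{\alpha_i}\circ\varrho_0$. For $\nu\in\beta_s$ and $\gamma\subseteq\beta_s$, replace $\pi_\nu$ and $\sigma_\gamma$ by $\pi_\nu\circ\varrho_s$ and $\sigma_\gamma\circ\varrho_s$. This preserves the law of the permutations and leaves every generator of $\mathcal I$ unchanged.

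Averaging over the $\varrho_s$ shows that, given $\mathcal I$, the $p+1$ variables
$$\sigma_{\alpha_i}(j_i),\qquad(\pi_\nu(j_i))_{\nu\in\beta_s}\quad(1\le s\le p)$$
are independent, and each is uniform on a set of $k-i+1$ values. A hit prescribes all of them. Summing over $t$, we obtain
$$\mathbb P(E_1\cap\dots\cap E_i)\le(k-i+1)^{-(w+1)}\,\mathbb P(E_1\cap\dots\cap E_{i-1}).$$

We have $k-\ell+1>kw/(w+1)$, $(w/(w+1))^{w+1}\ge8/27$ and $\binom k\ell\le(e(w+1))^\ell$. By the union bound, the probability that $\ell$ or more threads are hit early is at most
$$\binom k\ell\Big(\frac{nd}{(k-\ell+1)^{w+1}}\Big)^\ell\le\Big(\frac{27e\,(w+1)\,nd}{8\,k^{w+1}}\Big)^\ell\le\Big(\frac{27e}{320}\Big)^\ell\le\frac14 .$$

**The error.** With probability at least $3/4$, at least $k-\ell+1>2k/3$ threads are never hit at $\omega$. Changing their signs does not change the run. Given the permutations and the run, these signs are thus independent and uniform, while $u^\star$ is fixed.

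The functions $g_{\omega,j}h_{\omega',\sigma_\omega(j)}$ are orthonormal, and the corresponding coefficients of $u$ are $c_\omega\xi_j$. With conditional probability at least $1/2$, at least half of the unseen signs differ from the signs of the coefficients of $u^\star$, where zero counts as positive. Each such thread contributes at least $c_\omega^2$ to $\|u-u^\star\|^2$. ∎

### A.5 Proof of Theorem 3.4

The upper bound follows from Theorem 3.1, since $R,w\le d$ gives $M\le Cd\,r^w\log r$.

For the lower bound, Lemma 2.2 provides a son $\omega$ of $D$ outside $A_R^{w-1}$. Take $k=\lfloor r/2\rfloor-1\ge2$ and the functions of Lemma 3.2(i). They belong to $\mathcal F\cap V$ for a fixed $V$, and satisfy $\|u\|^2\le7k/2$.

If $n\le k^{w+1}/(40d^2)$, Lemma 3.3 gives $\|u-u^\star\|^2\ge k/3>\|u\|^2/16$ with probability at least $3/8$. For some fixed function of the family, the algorithm therefore fails with probability greater than $1/3$. ∎

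### A.6 Proof of Theorem 4.1

**Upper bound.** Since $\#I_p\le r$, we have $\#J_p\le drmq$. Algorithm 2 thus uses at most $qn_0$ evaluations, where $n_0=2Rd^2rm^2z$.

Write $W_p=W_{\{1,\dots,p\}}(u)$. By (2), the sum of the squares of an orthonormal basis of $W_p$ is at most $K$. By (5), except with probability $1/12$,
$$\Big(1-\frac1{2d}\Big)\|f\|^2\le\|f\|_{Y_p}^2\le\Big(1+\frac1{2d}\Big)\|f\|^2\qquad(f\in W_p,\ 1\le p<d).$$
We condition on samples with this property. Restriction to $Y_p$ is then injective on $W_p$. After a round, the new space $Z_p'$ is therefore the span of all the rows indexed by $J_p$.

For any state of the algorithm, set
$$\epsilon=\max_p\|u-P_{Z_p}u\|,\qquad u_0=u,\qquad u_p=\Pi_pu_{p-1}.$$
Fixing the first variable of a function of $W_{p-1}$ gives a function of $W_p$. Hence $\Pi_p$ is only applied to functions of $W_p$.

Put $\lambda=\sqrt{(2d+1)/(2d-1)}$, so that $\lambda^{d-1}<2$. On $W_p$ we have $\|\Pi_p\|\le\lambda$ and $\|f-\Pi_pf\|\le\lambda\|f-P_{Z_p}f\|$. The identity $u-u_p=(u-\Pi_pu)+\Pi_p(u-u_{p-1})$ gives
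$$\|u-u_p\|\le p\lambda^p\epsilon\le2d\epsilon,\qquad\|\Delta_p\|\le4d\epsilon\quad\text{for }\Delta_p=u_{p-1}-u_p.\tag{9}$$

Consider the next round. The rows $\Delta_j(x_1,\dots,x_j,\cdot)$ belong to
$$Z_j^+=Z_j+\operatorname{span}\{u(x,a,\cdot):x\in I_{j-1},\ a\in\mathcal X_j\}\subset W_j .$$
For $j\le p$ and $x\in\mathcal X$, define the subspace
$$Z_{j,p}(x)=\{f(x_{j+1},\dots,x_p,\cdot):f\in Z_j^+\}\subset W_p .$$
By the definition of $J_p$, the space $Z_p'$ contains $Z_p$ and every $Z_{j,p}(X^l)$.

Let $\Gamma_{j,p}$ be the set of $x$ such that $Z_{j,p}(x)\not\subset\sum_lZ_{j,p}(X^l)$. Membership in it depends only on $x_{j+1},\dots,x_p$. Among $q+1$ subspaces of $W_p$, at most $r$ are not contained in the sum of the others. By exchangeability, as in the sampling lemma of [5],
$$\mathbb E\,\mu(\Gamma_{j,p})\le r/(q+1).$$

Outside $\Gamma_{j,p}$, the rows $\Delta_j(x_1,\dots,x_p,\cdot)$ lie in $Z_p'$. Using (2) on $W_j$, we obtain
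$$\|(I-P_{Z_p'})\Delta_j\|^2\le\|\Delta_j\mathbf 1_{\Gamma_{j,p}}\|^2\le K\mu(\Gamma_{j,p})\|\Delta_j\|^2 .$$
Now $u=u_p+\sum_{j\le p}\Delta_j$ and $P_{Z_p'}u_p=u_p$. By Cauchy–Schwarz and (9), the new value $\epsilon'$ satisfies, given the past,
$$\mathbb E\,\epsilon'^2\le\sum_pd\sum_{j\le p}\frac{Kr}q\,(4d\epsilon)^2\le\frac{16d^5Kr}q\,\epsilon^2 .$$

Initially $\epsilon=\|u\|$. We iterate $R$ times, apply Markov's inequality with failure probability $1/4$, and use (9). With overall probability at least $2/3$,
$$\|u-u^\star\|\le4d\,(16d^5Kr/q)^{R/2}\|u\| .$$
For $n\ge n_0$, the choice $q=\lfloor n/n_0\rfloor$ gives the claim with $A=512d^7Krn_0$. For $n<n_0$, the output $0$ suffices.

**Lower bound.** Take $k=2$, and let $w$ be the smallest integer with $2^{w+1}\ge40d^2n$. Then $w\ge2$ and $2^{w-2}<10d^2n$.

Set $p=R(w-2)+2$ and $\omega=\{1,\dots,p\}$. The hypothesis gives $p\le d-1$. The prefixes in $A_R^{w-1}$ have length at most $1+R(w-2)$, so $\omega\notin A_R^{w-1}$.

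The functions of Lemma 3.2(ii) belong to $\mathcal G(6,16,8d^2)$ and satisfy $\|u\|^2\le5$, with $c_\omega^2=2^{-p}/(256d)$. By Lemma 3.3, with probability at least $3/8$,
$$\frac{\|u-u^\star\|^2}{\|u\|^2}\ge\frac{2c_\omega^2}{15}\ge\frac{(10d^2n)^{-R}}{7680\,d}.$$
The same holds for some fixed function of the family. Since $3/8>1/3$ and $7680<90^2$, the lower bound follows. ∎
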